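# The Price of Unknown Clusters in Heterogeneous Multi-agent Bandits on Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret cooperating agents pay for not knowing their clusters, in the heterogeneous multi-agent bandit on stochastic block models of Xu et al. Each of $M$ agents meets about $\alpha\le1$ others per round. Every edge probability is at least $\beta\alpha/M$, and every cluster holds at least a fraction $\beta$ of the agents. Write $L=\log(1/\beta)$.

For a fixed number of arms, the minimax regret per agent is the centralized rate plus a network cost, which we find up to constant factors. The cost is $L/\alpha$ with known clusters and $\min\{L^2/\log L,\ \log M\}/\alpha$ with unknown clusters. The largest ratio between the two is $\Theta(\sqrt{\log M/\log\log M})$. For assortative models with $C$ unknown clusters, the term $L\log C$ joins the minimum, and the result is again tight.

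The algorithms need neither the probability matrix nor any separation between clusters. The lower bound on the network cost holds even with a known matrix, noiseless rewards and unlimited messages.

## 1 Introduction

In a heterogeneous multi-agent bandit, an arm pays different agents differently, and all agents seek the arm with the best population average [2, 4]. No agent can find that arm alone, so regret depends on how quickly the network supplies a representative picture of the population.

Xu, Shan, Ghaffari, Wang, Liu and Hajiesmaili [1] proposed a model in which one partition into $C$ clusters governs both the rewards and a stochastic block model (SBM) of communication. Under lower bounds on the edge probabilities, they bound the regret per agent by $O((C/M)\log T)$ plus terms linear in $M$. For unknown clusters they assume a separation condition, recover the partition exactly, and spend $O(M)$ further rounds. They leave open the dependence on the edge probabilities and the treatment of unbalanced clusters. They give no lower bound that would show whether knowing the clusters matters.

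The difficulty is one of sampling bias. After about $L/\alpha$ rounds an agent has heard from every cluster, but in very unequal proportions. With labels, it can reweight what it has heard. Without labels, it could wait to hear from everybody, which takes about $\log M/\alpha$ rounds. It could also gossip until the network mixes, which can take $e^{L}/\alpha$ rounds.

This paper asks: *how much more regret must the agents pay when the clusters are hidden, and how does this depend on the edge probabilities and on the number of clusters?*

### 1.1 Main Contributions

First, we show that the cost of hidden clusters is nearly quadratic in $L$. Our algorithm Balance averages estimates along a fractional matching between distant vertices of the tree that an agent sees. Its network cost is $O(L^2/(\alpha\log L))$ for a fixed number of arms. This is independent of $M$, $C$ and $T$, and exponentially smaller than the worst-case mixing time. Balance never estimates a label.

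Second, we prove that no algorithm does better. We construct one SBM and two reward assignments with different optimal arms. A constant fraction of the agents cannot tell them apart until some message has crossed about $L/\log L$ cluster boundaries. Each crossing takes about $L/\alpha$ rounds.

Third, we find how the degree of heterogeneity enters. With known clusters, the minimax regret is of the same order for every $C\ge2$. With unknown assortative clusters, the network cost is multiplied by $\Theta(\log C)$ until it reaches the general bound.

**Table 1.** For a fixed number of arms, the minimax regret per agent is $\Theta(\sqrt{T/M}+\min\{T,D\})$.

| Clusters | Models | Network cost $D$ | Upper bound | Lower bound |
|---|---|---|---|---|
| known | admissible | $L/\alpha$ | Thm. 2 | Thm. 2 |
| unknown | admissible | $\min\{L^2/\log L,\ \log M\}/\alpha$ | Thm. 3 | Thm. 5 |
| unknown | assortative, at most $C\ge2$ clusters | $\min\{L\log C,\ L^2/\log L,\ \log M\}/\alpha$ | Thms. 3, 4 | Thm. 5 |

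**Paper Organization.** Sections 2 and 3 cover related work and the model. Section 4 reduces regret minimization to local estimation. Sections 5 and 6 treat known and unknown clusters, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Heterogeneous Multi-agent Bandits.** Liu, Qiu, Yang and Xu [3] attain the centralized logarithmic term on Erdős–Rényi networks, so that term is not new here. With edge probability $p$ and a complete base graph, their extra regret per agent is $O(K\log T/p)$. At our density this is $O(KM\log T/\alpha)$, although their messages are much shorter than ours. Other recent work treats heavy tails [5], adversarial losses in terms of a spectral gap [6], and changing rewards in terms of a flooding time [7]. Diameter-free bounds are known for homogeneous rewards [8]. We know of no earlier separation between known and unknown clusters for the global objective.

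**Averaging and Sampling on Clustered Networks.** Non-convex updates speed up averaging across a known sparse cut [11]. In respondent-driven sampling, estimators that use the spectrum or observed blocks reduce the effect of bottlenecks [9, 10]. Our algorithms for unknown clusters have access to neither.

**Local Distributed Computation.** Approximating a maximum matching within a constant factor takes $\Theta(\log\Delta/\log\log\Delta)$ rounds on graphs of maximum degree $\Delta$ [12, 13]. The first step of Balance is a symmetric variant of the algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [13]. Balance also uses weight classes [14], averaging along matchings [15] and mass transport [19].

Our lower bound is in the spirit of Kuhn, Moscibroda and Wattenhofer [12]. It does not follow from theirs, since an estimator need not compute a matching. Its construction was suggested by the exchange of posteriors in [18]. The factor $\log C$ has an analogue in the depth needed to distinguish views of anonymous networks [16, 17].

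## 3 Problem Formulation

There are $M$ agents and $K$ arms, with $2\le K\le M$. Cluster $x$, also called type $x$, has $n_x$ agents, and $\pi(x)=n_x/M$. Rewards are independent and 1-sub-Gaussian. The reward law of arm $a$ is common to cluster $x$ and has mean $\mu_x(a)\in[0,1]$.

In each round every agent pulls an arm and observes its reward. A fresh graph is then drawn, which joins agents of types $x,y$ independently with probability $p(x,y)=p(y,x)$. Each agent sends its neighbors a message prepared before the graph was drawn. Message size is unrestricted.

Let $\mu(a)=\sum_x\pi(x)\mu_x(a)$ and $\Delta_a=\max_{a'}\mu(a')-\mu(a)$. As in [1], regret is measured per agent:
$$R_T=\frac1M\sum_{i=1}^M\sum_{t=1}^T\mathbb E\,\Delta_{a_i^t}.$$

**Definition 1.** Let $N(x,y)=n_yp(x,y)$. An SBM is *admissible* if, for all $x,y$,
$$\alpha\le\sum_zN(x,z)\le2\alpha,\qquad p(x,y)\ge\frac{\beta\alpha}M,\qquad n_x\ge\beta M.$$
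An admissible SBM is *assortative* if $\sum_{y\ne x}N(x,y)\le\delta_0\sum_yN(x,y)$ for all $x$.

Throughout, $0<\alpha\le1$ and $M^{-1/10}\le\beta\le\beta_0$. Here $\delta_0$ and $\beta_0$ are small universal constants. The symbol $\lesssim$ hides universal constants.

Agents have distinct identifiers and a shared random seed, and they know $M,K,T,\alpha,\beta$. Clusters are *known* if the agents are given the partition. Otherwise the assignment of agents to clusters is arbitrary and hidden. We write the centralized rate as
$$S_T=\min\Big\{\sum_{a:\Delta_a>0}\frac{\log(KT)}{M\Delta_a},\ \sqrt{\frac{KT\log K}M}\Big\}.$$

## 4 Warm-up: From Local Estimates to Regret

The *view* of agent $i$ over $t$ rounds is built by scanning their graphs from last to first. We start from the set $\{i\}$. At each graph we record the edges touching the current set and add their endpoints. Nothing outside the view can influence $i$.

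The associated *branching process* also runs backward. At each step every individual stays, and an individual of type $x$ acquires an independent $\mathrm{Poisson}(N(x,y))$ number of new neighbors of each type $y$.

**Lemma 1.** Let $S$ be the set of agents that a given agent reaches, or hears from, during $t$ given consecutive rounds. For $m\le\beta M/4$, we have $\mathbb P(|S|<m)\le me^{-\alpha t/22}$. The time $\Phi$ until everybody has heard from everybody satisfies $\mathbb P(\Phi>3t)\le3M^3e^{-\alpha t/22}$.

**Lemma 2.** Let $t_*=\lfloor\log M/(20\alpha)\rfloor$. For $t\le t_*$, the view with its types, but without identifiers, is within total variation distance $M^{-2/5}$ of the branching process.

### 4.1 Algorithm

Every agent first pulls each arm once. A *local rule* uses these burn-in rewards and the next $t$ rounds of communication to recommend an arm $\hat a_i(t)$. The rule has *delay* $\tau$ if
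$$\frac1M\sum_i\mathbb E\,\Delta_{\hat a_i(t)}\le3e^{-t/\tau}+M^{-2/5}\qquad(0\le t\le t_*).$$
Since gaps are at most one, we will obtain delays from the inequality
$$\min\{1,He^{-t/\tau}\}\le3e^{-t/(\tau\log H)}\qquad(H\ge e).\tag{1}$$

We combine a local rule with phased elimination [20].

**Algorithm 1.** Let $\mathcal A_0$ contain all arms. At level $m=0,1,\dots$, an agent does the following. Step 1 of level 0 is the burn-in.

1. Pull each arm of $\mathcal A_m$ exactly $2^m$ times and issue a report of the sample means. All reports are forwarded in every round.
2. Wait for all $M$ reports of level $m$. While waiting at level 0, play the local recommendation, frozen after $t_*$ rounds. At later levels, play the empirically best arm of the previous level.
3. Average the reports to get $\hat\mu_m$. Keep in $\mathcal A_{m+1}$ the arms within $2e_m$ of the best, where $e_m=\sqrt{2\log(2KT/2^m)/(M2^m)}$.

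### 4.2 Regret Analysis

**Theorem 1.** On an admissible SBM, Algorithm 1 with a local rule of delay $\tau$ satisfies
$$R_T\lesssim S_T+K+\frac1\alpha+\min\Big\{\tau,\frac{\log M}\alpha\Big\}.$$

*Proof Sketch.* After level 0, agents wait on an arm of expected gap $O(\sqrt{\log K/M})$. Only the first wait is therefore expensive, and the local rule controls it. See Appendix B.1.

## 5 Heterogeneous – Multiple Known Clusters

### 5.1 Algorithm

Agents forward all burn-in rewards. Each agent averages what it has received separately within each cluster, using zero for a cluster it has not heard from. It combines these averages with the weights $\pi(x)$ and recommends the best arm.

### 5.2 Regret Analysis

**Theorem 2.** With known clusters, this rule gives $R_T\lesssim S_T+K+(L+\log K)/\alpha$ on every admissible SBM. Conversely, every algorithm has $R_T\gtrsim\min\{T,L/\alpha\}$ on some assortative instance with two known clusters.

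*Proof Sketch.* A view grows at rate $\Theta(\alpha)$, and it meets a weakly linked cluster when its size is polynomial in $1/\beta$. See Appendix B.2.

## 6 Heterogeneous – Multiple Unknown Clusters

Group the rounds into *blocks* of $b=\lceil d_0/\alpha\rceil$ rounds, where $d_0\ge4$ is a universal constant. An agent's *contacts* in a block are its neighbors during that block. Put
$$d=b\alpha,\qquad \Lambda=bN,\qquad \kappa=bMp,\qquad d_x=\sum_y\Lambda(x,y).$$
Then $d\in[d_0,d_0+1]$, $d_x\in[d,2d]$ and $\Lambda(x,y)=\kappa(x,y)\pi(y)$. The kernel $\kappa$ is symmetric and at least $\beta d$.

Both rules below estimate each $\mu(a)$ separately and recommend the arm with the largest estimate.

### 6.1 Algorithms

#### 6.1.1 Balancing along a Matching

Let $s=\lceil L\rceil$ and $r=2s+1$. Let $k$ be the least integer with $k^k\ge8(2d)^r$, so $k\lesssim L/\log L$.

Consider a tree with a real value $Z_v$ at each vertex. Vertices at distance exactly $r$ are *partners*. Their weight is $w_{uv}=(Z_u-Z_v)^2$, and their *scale* is the integer $j$ with $2^j\le w_{uv}<2^{j+1}$. Pairs of weight zero are ignored. Each pair carries an amount $\xi_{uv}=\xi_{vu}$, initially zero. The *load* $\ell_v^j$ is the total amount on pairs of scale $j$ at $v$.

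**Algorithm 2 (Balance).**

1. For each scale $j$ separately, repeat the following $k$ times.
   - Call $v$ active if $\ell_v^j<1$.
   - Each active vertex divides an offer of one unit equally among its active partners of scale $j$, if it has any.
   - A vertex offered at most one unit accepts everything. Any other vertex accepts one unit, in proportion to the offers.
   - Add the accepted amounts to $\xi$.
2. Vertex $v$ rejects scale $j$ if $\sum_{i>j}\ell_v^i>24$. Delete a pair if either end rejects its scale.
3. Set $Z'_v=Z_v+\frac1{54}\sum_u\xi_{uv}(Z_u-Z_v)$, summing over the remaining pairs.

The value $Z'_v$ depends only on the ball of radius $(3k+1)r$ around $v$.

Agents run this in *phases* of $(3k+1)r$ blocks. An agent's initial value is its burn-in reward. It starts each phase with a one-vertex tree carrying its current value. In each block it sends its tree, then replaces it by a root carrying its value, with the received trees as subtrees. At the end of the phase it applies Algorithm 2 and adopts the new value of the root.

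#### 6.1.2 Refining a Partition

The second rule is for assortative models and uses an upper bound $C\ge2$ on the number of clusters. We may assume $C\le1/\beta$. Fix an arm $a$ and let $f(x)=\mu_x(a)$. For a nonempty set $X$ of types, define the functions
$$u_X=\frac1{\Lambda\mathbf 1_X},\qquad \varphi_X=\frac{\Lambda(fu_X)}{\Lambda u_X}.$$
Symmetry of $\kappa$ gives $\sum_{x\in X}\pi(x)\Lambda(gu_X)(x)=\sum_y\pi(y)g(y)$ for every $g$. Taking $g=f$ and $g=1$ shows that
$$\mu(a)\text{ is a weighted average of }\varphi_X\text{ over }X.\tag{2}$$

**Algorithm 3 (Refine, with precision $\varepsilon\le\beta$).** Start with one class containing all types, and give it the empty name. Repeat the following $J=\lfloor\log_2C\rfloor+1$ times.

1. Draw a uniformly shifted grid of spacing $\varepsilon$ from the shared seed.
2. Each type $x$, lying in class $X$, appends to its name the grid cell containing $\varphi_X(x)$. Types with equal names form the new classes.

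Output the midpoint of the cell of a class that failed to split.

Such a class exists, since otherwise there would be $2^J>C$ classes at the end. By (2), its cell contains $\mu(a)$. The agents do not know their types, and Appendix B.4 shows how they simulate this procedure. They run it in parallel for $\varepsilon=\beta,\beta^2,\beta^4,\dots$ and use the most precise completed run.

### 6.2 Analyses

Let $\mathcal T$ be the random tree whose root $o$ has type drawn from $\pi$, and in which a vertex of type $x$ has $\mathrm{Poisson}(\Lambda(x,y))$ children of type $y$.

**Lemma 3.** Give the vertices of $\mathcal T$ square-integrable values that are independent given the typed tree, with laws depending only on type. Then Algorithm 2 satisfies
$$\mathbb EZ'_o=\mathbb EZ_o,\qquad \operatorname{Var}Z'_o\le(1-2^{-17})\operatorname{Var}Z_o.$$

**Theorem 3.** On every admissible SBM with unknown clusters, Algorithm 1 with Balance satisfies
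$$R_T\lesssim S_T+K+\frac1\alpha\min\Big\{\frac{L^2\log K}{\log L},\ \log M\Big\}.$$

*Proof Sketch.* An edge between two given clusters may be rare, but it connects about $d^s\ge1/\beta$ vertices on each side as partners. Hence some fractional matching between partners has weight comparable to the variance. Balance finds a constant fraction of that weight, so each phase contracts the variance. See Appendices A.3 and B.3.

A *statistic* is a number that all agents compute from their views by the same rule. In the branching process, write $m_Z(x)=\mathbb E_xZ$ and $\|Z\|=\max_x(\mathbb E_xZ^2)^{1/2}$, where $x$ is the agent's own type. Functions of types are evaluated at that type.

**Lemma 4.** The constants $d_0,\delta_0$ can be chosen so that the following holds in the branching process of every assortative SBM. From any statistic $Z$ with $\|Z\|\le1$, agents can compute in $2t$ further blocks a statistic $Z_t$ with $\|Z_t-m_Z\|\le2^{-t}$.

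Each agent thus learns the mean of its own cluster exponentially fast, however close the means of other clusters are.

**Theorem 4.** On every assortative SBM with at most $C$ unknown clusters, Algorithm 1 with Refine satisfies
$$R_T\lesssim S_T+K+\frac{(L+\log K)\log C}\alpha.$$

*Proof Sketch.* Lemma 4 implements each of the $J$ refinements in $O(\log(1/\varepsilon))$ blocks. See Appendix B.4.

**Theorem 5.** For every $C\ge2$ there are an assortative SBM with at most $C$ clusters and two deterministic reward assignments with the following property. Every algorithm for unknown clusters has
$$R_T\gtrsim\min\Big\{T,\ \frac{L\log C}\alpha,\ \frac{L^2}{\alpha\log L},\ \frac{\log M}\alpha\Big\}$$
for one of the reward assignments and some assignment of agents to clusters. This holds even if the algorithm knows the matrix and the cluster sizes.

*Proof Sketch.* Clusters are strings of $k+1$ signs, and rewards reveal only the first sign. We couple the two instances so that each crossing between clusters destroys agreement on one more sign, counted from the end. The views then agree until some path makes $k+1$ crossings. See Appendix B.5.

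**Corollary 6.** For fixed $K$, the minimax regrets are as stated in Table 1. The largest ratio of the minimax regret with unknown clusters to that with known clusters, over all $\beta$ and $T$, is
$$\Theta\Big(\sqrt{\log M/\log\log M}\Big).$$

*Proof.* The upper bounds follow from Theorems 2–4 and $R_T\le T$. The network terms of the lower bounds are Theorems 2 and 5.

For the term $\sqrt{T/M}$, take a single cluster. One learner with $n=MT$ pulls can simulate all the agents. For $n\ge K-1$, any learner has regret at least $\sqrt{(K-1)n}/27$ on some unit-variance Gaussian bandit with means in $[0,1]$ [23, Theorem 15.2]. Divide by $M$.

The ratio is therefore $O(\min\{L/\log L,\ \log M/L\})$, and it has this order at $T=\lceil\log M/\alpha\rceil$. This expression is largest when $L$ is of order $\sqrt{\log M\log\log M}$. ∎

## 7 Conclusion and Future Work

Hiding the clusters leaves the centralized term unchanged and raises the network cost from $L/\alpha$ to $L^2/(\alpha\log L)$, until waiting for everybody becomes cheaper. The optimal rate requires no recovery of the clusters.

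Several questions remain. Our bounds are tight for fixed $K$, and we do not know the best dependence on $K$. The upper bound in terms of $\log C$ uses assortativity. The matching lower bound uses unequal cluster sizes, and for equal sizes we obtain $\log C/\log\log C$ in its place (Appendix B.5). Finally, our messages and constants are large, and it is open whether short messages achieve the same rates.

## Appendix A. Proof of Lemmas on Stochastic Block Models

Admissibility implies that every edge probability is at most $\bar p=2\alpha/(\beta M)$.

### A.1 Proof of Lemma 1

The forward and backward explorations have the same law. Suppose the current set has size $n\le\beta M/4$. The edge probabilities from each member to the outside sum to at least $\alpha-n\bar p\ge\alpha/2$. An outside agent whose edge probabilities into the set sum to $\lambda\le2$ joins with probability at least $1-e^{-\lambda}\ge0.4\lambda$.

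The number $Y$ of new members is thus a sum of independent indicators with mean at least $\alpha n/5$, so $\mathbb Ee^{-Y/n}\le e^{-\alpha/10}$. Since $1/(1+z)\le(1+e^{-z})/2$ for $z\ge0$,
$$\mathbb E\frac n{n+Y}\le1-\frac\alpha{22}.$$
By induction, $\mathbb E\big[|S|^{-1}\mathbf 1\{|S|<m\}\big]\le e^{-\alpha t/22}$. This gives the first claim.

Now fix agents $i,j$ and $3t$ rounds. Consider the set reached from $j$ in the first $t$ rounds and the set heard by $i$ in the last $t$. Both have size at least $\beta M/4$, except with probability $2Me^{-\alpha t/22}$. If they meet, $i$ hears from $j$. Otherwise the middle rounds contain an edge between them, except with probability $\exp(-\alpha t\beta^3M/16)\le e^{-\alpha t}$. A union bound over $i,j$ finishes the proof. ∎

### A.2 Proof of Lemma 2

At a step with $n$ current members, replace each potential edge from a member by an independent Poisson count with the same mean. The two explorations can be coupled unless one of the following occurs.

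- A Bernoulli variable differs from its Poisson variable. This has probability at most $2\alpha n\bar p$.
- Either process produces an edge inside the current set. This has probability at most $\frac32n^2\bar p$.
- Two members find the same new agent. This has probability at most $\alpha n^2\bar p$.

The total is at most $5n^2\bar p$. In the branching process, $\mathbb En^2$ grows by a factor of at most $(1+2\alpha)^2+2\alpha\le1+10\alpha$ per step. The coupling therefore fails with probability at most
$$5\bar p\,\frac{e^{10\alpha t}}{10\alpha}=\frac{e^{10\alpha t}}{\beta M}\le M^{-2/5}.\qquad∎$$

### A.3 Proof of Lemma 3

**Mass transport.** For a Poisson process $\Pi$ of intensity $\nu$, the Mecke formula [22] states that $\mathbb E\sum_{z\in\Pi}h(z,\Pi)=\int\mathbb Eh(z,\Pi+\delta_z)\,\nu(dz)$ for $h\ge0$. Let $g(u,v)\ge0$ be an isomorphism-invariant function of the tree, its types and values, and two partners. Applying the formula $r$ times gives
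$$\mathbb E\sum_{v\text{ partner of }o}g(o,v)=\sum_{x_0,\dots,x_r}\ \prod_{i=0}^r\pi(x_i)\prod_{i=0}^{r-1}\kappa(x_i,x_{i+1})\ \mathbb E_{x_0,\dots,x_r}\,g(v_0,v_r).\tag{3}$$
On the right, the tree is a path $v_0,\dots,v_r$ with the given types, called the *spine*. An independent tree with the offspring law of $\mathcal T$ grows from each spine vertex.

The right side is unchanged by reversing the spine. Hence
$$\mathbb E\sum_vg(o,v)=\mathbb E\sum_vg(v,o).\tag{4}$$

**Step 1: the matching covers every pair.** In one iteration a vertex gains at most one unit as an offerer and one as an acceptor. So every load is below 3. Let $W_v=\sum_u\xi_{uv}w_{uv}$, computed before deletion. By (3), $\mathbb EW_o<\infty$.

We claim that if $u$ has at most $k^k$ partners, then each partner $v$ satisfies
$$W_u+W_v\ge w_{uv}/2.\tag{5}$$
It suffices to show that $u$ or $v$ ends with load at least one at their scale. Suppose both stay active. Let $D_i$ count the active partners of $u$ at that scale after $i$ iterations, so that $D_0\le k^k$ and $D_k\ge1$. A partner that remains active has accepted all its offers. By the arithmetic–geometric mean inequality, the load of $u$ is at least
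$$\sum_{i<k}\frac{D_{i+1}}{D_i}\ge k\Big(\frac{D_k}{D_0}\Big)^{1/k}\ge1.$$
This is a contradiction.

**Step 2: the weight is comparable to the variance.** For partners $u,v$ whose connecting path has types $x_0,\dots,x_r$, define
$$\omega(u,v)=\Big[\kappa(x_s,x_{s+1})\prod_{i=1}^{2s}d_{x_i}\Big]^{-1},\qquad \rho(u)=\sum_v\omega(u,v).$$
The function $\omega$ is symmetric. Multiplying the weights in (3) by $\omega$ gives a probability measure $\mathbb Q$. Under $\mathbb Q$, the types $x_s$ and $x_{s+1}$ are independent samples from $\pi$. The two halves of the spine then run outward as independent Markov chains with kernel $P(x,y)=\Lambda(x,y)/d_x$.

The measure $\pi(x)d_x$ is invariant for $P$, and $d_x\in[d,2d]$. Therefore $\pi P^s\ge\pi/2$, which gives
$$\mathbb E_{\mathbb Q}\,w_{v_0v_r}\ge\tfrac12\operatorname{Var}Z_o.$$

Next condition on the spine types. Give step $i$ of a path the factor $1/d_{x_i}$ if $i\ne s$, and the factor $1/\kappa(x_s,x_{s+1})$ if $i=s$. Then $\omega$ is at most twice the product of the factors. Off the spine, each factor summed over the children of a vertex has mean one. On the spine, each factor is at most $1/d$, except the middle one, which is at most $1/(\beta d)$. Classifying paths from $v_0$ by their last spine vertex $v_i$, and using $d^{-s}\le\beta$, we get
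$$\mathbb E_{x_0,\dots,x_r}\,\rho(v_0)\le2\sum_{i=0}^{s}d^{-i}+\frac2\beta\sum_{i>s}d^{-i}\le4.$$
The same bound holds for $v_r$. Likewise, $v_0$ has at most $\sum_{i=0}^r(2d)^{r-i}\le2(2d)^r$ partners in expectation.

Let $\mathcal E$ be the event that $\rho(v_0)\le16$, that $\rho(v_r)\le16$, and that $v_0$ has at most $k^k$ partners. Given the spine types, $\mathcal E$ has probability at least $1/4$ by Markov's inequality, and it is independent of the two endpoint values. By (5), reversal of the spine and (3),
$$\tfrac18\operatorname{Var}Z_o\le\mathbb E_{\mathbb Q}[w_{v_0v_r}\mathbf 1_{\mathcal E}]\le4\,\mathbb E\big[W_o\,\rho(o)\,\mathbf 1\{\rho(o)\le16\}\big]\le64\,\mathbb EW_o.\tag{6}$$

**Step 3: deletion keeps half of the weight.** Suppose $j$ is the largest scale that $v$ rejects. The rejected scales contribute at most $\sum_{i\le j}3\cdot2^{i+1}=12\cdot2^j$ to $W_v$, while $W_v\ge24\cdot2^{j+1}$. So $v$ rejects at most a quarter of $W_v$. By (4), the weight at $o$ rejected by its partners also has mean at most $\mathbb EW_o/4$.

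The surviving weight $W'_o$ thus satisfies $\mathbb EW'_o\ge\mathbb EW_o/2$. The total surviving load at each vertex is at most $24+3=27$.

**Step 4: averaging reduces the variance.** By the load bound, $Z'_o$ is a convex combination of $Z_o$ and the midpoints $(Z_o+Z_v)/2$, which have weights $\xi_{ov}/27$. Jensen's inequality gives
$$(Z'_o)^2\le Z_o^2+\sum_v\frac{\xi_{ov}}{27}\Big(\frac{Z_v^2-Z_o^2}2-\frac{w_{ov}}4\Big).$$
Integrable antisymmetric terms have mean zero by (4). Hence $\mathbb EZ'_o=\mathbb EZ_o$, and the second moment falls by at least $\mathbb EW_o/216$. By (6), this is at least $2^{-17}\operatorname{Var}Z_o$. ∎

### A.4 Proof of Lemma 4

Let $\psi=m_Z$, and let $\gamma>0$ be a small universal constant. Constants in $O(\gamma)$ below are absolute. We alternate a robust step, which reduces noise but introduces bias, with a linear step that removes the bias.

**Linear step.** For a statistic $V$, let $AV$ be its average over the contacts in the next block, or the agent's own $V$ if there are none. Then $m_{AV}=Pm_V$ for a stochastic matrix $P$ with diagonal entries at least $1-\delta_0$. Also $\|AV\|\le\|V\|$.

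Contacts are independent, so $\|AV-m_{AV}\|\le\gamma\|V\|$ when $d_0$ is large. Let $B=A(I-A)$, which takes two blocks. The statistic $(I-A)V$ has norm at most $2\|V\|$ and mean of absolute value at most $2\delta_0\|V\|$. For $\delta_0\le\gamma$ it follows that $\|BV\|\le4\gamma\|V\|$.

Let $c_j\le4^j$ be the Catalan numbers. Their generating function gives $\sum_jc_j(q(1-q))^j(1-q)=1$ near $q=0$. Substituting $q=I-P$ yields
$$m_V=\sum_{j\ge0}c_j\,m_{B^jAV}.\tag{7}$$

**Recursion.** Put $Z_0=Z$. Given $Z_t$, we will construct a statistic $\Gamma_t$ in one block, and then set
$$V_t=Z_t-\Gamma_t,\qquad Z_{t+1}=\Gamma_t+\sum_{j=0}^tc_jB^jAV_{t-j}.$$
Every term is available after $2t+2$ blocks. We prove $\|Z_t-\psi\|\le2^{-t}$ by induction. It holds at $t=0$, and we assume it up to $t$.

**Robust step.** Let $U_u=AZ_u$. For an agent of type $x$, call $u\le t$ *accurate* if three conditions hold: the agent has a contact in the block defining $U_u$, all these contacts have type $x$, and $|U_u-m_{Z_u}(x)|\le\gamma2^{-u}$.

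Choose $d_0$ large and then $\delta_0$ small. By Chebyshev's inequality, each $u$ is then inaccurate with probability at most $\gamma^2$. These events are independent, since they concern different contacts. For $u<0$, put $U_u=0$ and call $u$ accurate. Accuracy always implies $|U_u-\psi(x)|\le2\cdot2^{-u}$.

We select among windows by Lepski's method [21]. Let $Y_j$ be the median of $U_{t-2j},\dots,U_t$. Let $I_j$ be the closed interval with center $Y_j$ and radius $2\cdot4^j2^{-t}$. Set $\Gamma_t=Y_j$ for the least $j$ such that $\bigcap_{i\ge j}I_i\ne\emptyset$.

Let $j_*$ be the least $j$ such that every window $i\ge j$ has a majority of accurate indices. For $j\ge1$,
$$\mathbb P(j_*=j)\le\binom{2j-1}{j}\gamma^{2j}\le(4\gamma^2)^j.$$
Every $I_i$ with $i\ge j_*$ contains $\psi(x)$. So the selected index is at most $j_*$, and its interval meets $I_{j_*}$. This gives $|\Gamma_t-\psi(x)|\le6\cdot4^{j_*}2^{-t}$. If $j_*=0$, then $\Gamma_t=U_t$ and $t$ is accurate. Therefore
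$$\|\Gamma_t-m_{Z_t}\|^2\le4^{-t}\Big(\gamma^2+49\sum_{j\ge1}(64\gamma^2)^j\Big)=O(\gamma^2)\,4^{-t}.$$
The same argument applies at earlier times, so $\|V_u\|\le2\cdot2^{-u}$ for all $u\le t$.

**Closing the induction.** The fluctuation satisfies
$$\|Z_{t+1}-m_{Z_{t+1}}\|\le O(\gamma)2^{-t}+\gamma\|V_t\|+\sum_{j=1}^t(16\gamma)^j\|V_{t-j}\|=O(\gamma)2^{-t}.$$
Summing the recursion for the means and using (7) gives
$$\psi-m_{Z_{t+1}}=\sum_{u=0}^t\ \sum_{j>t-u}c_j\,m_{B^jAV_u}.$$
The norm of this sum is at most $\sum_{u=0}^{t}\sum_{j>t-u}(16\gamma)^j\,2\cdot2^{-u}=O(\gamma)2^{-t}$. For small $\gamma$, the two errors total at most $2^{-t-1}$. ∎

## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

Draw the rewards for step 1 in advance. They determine the sets $\mathcal A_m$, which are the same for all agents.

**Elimination.** Call a level $m$ with $2^m\le T$ *bad* if $|\hat\mu_m(a)-\mu(a)|>e_m$ for some $a\in\mathcal A_m$. Each error is an average of $M2^m$ independent centered 1-sub-Gaussian variables. So level $m$ is bad with conditional probability at most $2^m/T$.

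If levels $0,\dots,m$ are good, then $\mathcal A_{m+1}$ contains an optimal arm and only arms of gap at most $4e_m$. In that case step 1 of level $m+1$ costs at most
$$g_m=\min\Big\{2^{m+1}\sum_{a:\Delta_a\le4e_m}\Delta_a,\ 4Te_m\Big\}.$$
If level $m+1$ is the first bad level, all later plays lie in $\mathcal A_{m+1}$. This event has probability at most $2^{m+1}/T$, so it also contributes at most $g_m$. The burn-in costs $K$, and a bad level 0 contributes at most one.

The condition $\Delta_a\le4e_m$ forces $2^m\le32\log(2KT)/(M\Delta_a^2)$. This bounds $\sum_mg_m$ by a constant times the first term of $S_T$. Also $g_m\le8e_m\min\{K2^m,T\}$. These terms decay geometrically on both sides of $2^m=T/K$, which gives the second term. Thus $\sum_mg_m\lesssim S_T$.

**Later waits.** Let $\Phi_m$ be the time from the last report of level $m$ until everybody holds all reports of that level. Given the rewards, the time of the last report is a stopping time for the graphs. By Lemma 1, $\Phi_m$ has conditional mean $O(\log M/\alpha)$.

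Agents start level $m+1$ within $\Phi_m$ rounds of each other, so they wait at most $\Phi_m+\Phi_{m+1}$ rounds there. When levels $0,\dots,m$ are good, the arm they play has gap at most $2\max_{a\in\mathcal A_m}|\hat\mu_m(a)-\mu(a)|$. This has mean $O(\sqrt{\log K/(M2^m)})$. Since $K\le M$, these waits cost $O(1/\alpha)$ in total.

**The first wait.** By Lemma 1, there is $t_1\lesssim t_*$ such that waiting beyond $t_1$ rounds costs $O(1/\alpha)$. The first $t_1$ rounds cost at most $t_1$. They also cost at most
$$\sum_{t<t_1}\big(3e^{-\min\{t,t_*\}/\tau}+M^{-2/5}\big)\lesssim\tau+\frac1\alpha,$$
because $t_*e^{-t_*/\tau}\le\tau$. ∎

### B.2 Proof of Theorem 2

We use the following fact here and below. If each arm is estimated with mean squared error at most $v$, the recommended arm has expected gap at most $2\sqrt{Kv}$.

**Upper bound.** Take $t=2u\le t_*$ with $u\ge1/\alpha$, and let $m=e^{\alpha u/44}$. By Lemma 1, the set $S$ heard in the last $u$ rounds has size at least $m$, except with probability $1/m$. Given such an $S$, each outside agent is adjacent to $S$ during the first $u$ rounds independently, with probability at least $m\beta/(2M)$.

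The number $h_x$ of agents heard from cluster $x$ thus dominates a binomial variable of mean at least $m\beta^2/2$. Hence $\mathbb E[1/(1+h_x)\mid S]\le2/(m\beta^2)$. Given the graphs, the estimate for cluster $x$ has mean squared error at most $\min\{1,2/(1+h_x)\}$. By convexity, $v\le5/(m\beta^2)$.

The expected gap is therefore $O(\sqrt K\beta^{-1}e^{-\alpha t/176})$, a bound that is trivial for smaller $u$. By (1), the delay is $O((L+\log K)/\alpha)$. Apply Theorem 1.

**A bound on crossings.** Suppose that
$$N(x,y)=\tfrac32\alpha\big[(1-\delta)\mathbf 1\{x=y\}+\delta Q(x,y)\big]\tag{8}$$
for a stochastic matrix $Q$. In the branching process, a new individual copies its parent's type with probability $1-\delta$. Otherwise it *jumps* according to $Q$. Give each individual the weight $\delta^{-j}$, where $j$ counts the jumps on its path from the root. The expected total weight grows by a factor of at most $1+3\alpha$ per round. So
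$$\mathbb P(\text{some path has more than }k\text{ jumps within }t\text{ rounds})\le\delta^{k+1}e^{3\alpha t}.\tag{9}$$

**Lower bound.** Take clusters of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, with $\delta=\beta$ and $Q(x,y)=\pi(y)$ in (8). Arm 1 pays 0 in the first cluster. In the second cluster it pays 0 in one instance and 1 in the other. Arm 2 pays $1/4$, and any other arms pay 0.

The two instances have different optimal arms, and all nonzero gaps are at least $1/4$. By (9) and Lemma 2, an agent of the first cluster hears from the second within $L/(6\alpha)$ rounds with probability at most $\sqrt\beta+M^{-2/5}$. Until then it acts identically in both instances. Its regret, averaged over the two, is at least a constant in each of these rounds. ∎

### B.3 Proof of Theorem 3

Work in the branching process, with root type drawn from $\pi$. The tree collected in a phase consists of the agent's contacts in the last block, their contacts in the preceding block, and so on. It has the law of $\mathcal T$ cut at depth $(3k+1)r$.

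The values on this tree were computed before the phase, from disjoint parts of the branching process. They are therefore independent given the typed tree, with laws depending only on type, and Lemma 3 applies in every phase.

The initial value for arm $a$ has mean $\mu(a)$ and variance at most 2. After $j$ phases its mean squared error is at most $2(1-2^{-17})^j$. A phase takes $b(3k+1)r\lesssim L^2/(\alpha\log L)$ rounds. By (1) and Lemma 2, the delay is $O(L^2\log K/(\alpha\log L))$. Apply Theorem 1. ∎

### B.4 Proof of Theorem 4

Work in the branching process. Fix $\varepsilon\le\beta$ and put $\eta=\varepsilon^{25}$. Note that $J\le C\le1/\varepsilon$.

The sum of a statistic $Z$ over the contacts in one block has mean $\Lambda m_Z$ and norm at most $(2d+1)\|Z\|$. Suppose $\|Z\|\le\varepsilon^{-O(1)}$. By Lemma 4, agents can estimate both $m_Z$ and $\Lambda m_Z$ to error $\eta$ in $\|\cdot\|$, using $O(\log(1/\varepsilon))$ blocks. In particular, the burn-in reward yields $\hat f\in[0,1]$ with $\|\hat f-f\|\le\eta$.

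Except with probability $2JC\varepsilon^3\le2\varepsilon$, every value $\varphi_X(x)$ used by Algorithm 3 is at least $\varepsilon^4$ from the boundary of its cell. Fix a seed with this property.

**Simulating one refinement.** Each agent holds a name. Suppose that, for each type, this name is wrong with probability at most $\zeta$, where $\eta\le\zeta\le2\eta/\varepsilon$. For every possible name $\sigma$, all agents do the following in parallel.

1. Estimate $\Lambda m_Z$ for $Z=\mathbf 1\{\text{own name is }\sigma\}$, and call the result $\hat h_\sigma$.
2. Clip $\hat h_\sigma$ to $[\beta^2d,2d]$ and let $\hat u$ be the reciprocal.
3. Estimate $\Lambda m_{\hat f\hat u}$ and $\Lambda m_{\hat u}$. Clip them to $[0,2/\beta^2]$ and $[1/2,2/\beta^2]$ respectively, and let $\hat\varphi_\sigma$ be their ratio.

An agent with name $\sigma$ then appends the cell containing $\hat\varphi_\sigma$.

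If $\sigma$ names a class $X$, then $|m_Z-\mathbf 1_X|\le\zeta$. By admissibility, the exact quantities lie in the clipping intervals. On those intervals the reciprocal has Lipschitz constant $O(\beta^{-4})$, and the ratio has Lipschitz constant $O(\beta^{-2})$. Hence
$$\|\hat\varphi_\sigma-\varphi_X\|\le O(\beta^{-6})\,\zeta\le\varepsilon^{-7}\zeta.$$
By Chebyshev's inequality, the probability of a wrong name increases by at most $(\varepsilon^{-11}\zeta)^2\le\eta$. Starting from $\zeta=\eta$, it stays at most $(J+1)\eta\le2\eta/\varepsilon$ throughout.

**Finding a class that did not split.** The agents also compute $\hat h_\sigma$ for the final names. This statistic is within $(2d+1)\zeta$ in norm of $\Lambda\mathbf 1_X\ge\beta^2d$ if $\sigma$ names a class $X$, and of zero otherwise. So the test $\hat h_\sigma\ge\beta^2d/2$ decides whether $\sigma$ is in use, with error probability at most $\eta$.

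An agent starts from the empty name and tests the extensions of every name it finds. Without errors, this takes at most $JC(1/\varepsilon+2)\le3\varepsilon^{-3}$ tests. With probability $1-O(\varepsilon)$ it thus finds exactly the names in use. It picks one with a single extension, and by (2) its output is within $\varepsilon$ of $\mu(a)$.

The expected gap is therefore $O(K\varepsilon)$ after $O(\log C\log(1/\varepsilon)/\alpha)$ rounds. With $\varepsilon=\beta,\beta^2,\beta^4,\dots$, it is $O(K\beta^{-1}e^{-c\alpha t/\log C})$ at every time $t$, for a universal $c>0$. Apply (1), Lemma 2 and Theorem 1. ∎

### B.5 Proof of Theorem 5

For $C<4$, use Theorem 2. Otherwise let $k\ge1$ be the largest integer with
$$2^{k+1}\le C,\qquad (32k^2)^{k+1}\le\tfrac12\beta^{-1/2}.$$
Then $k\gtrsim\min\{\log C,L/\log L\}$. Put $\varepsilon=1/(4k)$ and $\lambda=\varepsilon^2/2$, so that $\lambda^{k+1}\ge2\sqrt\beta$. Clusters will be strings $x=(x_0,\dots,x_k)\in\{\pm1\}^{k+1}$.

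**Step 1: a symmetric law on pairs of strings.** We generate the pairs $(x_j,y_j)$ in order. Given the past, each of the outcomes $(+,-)$ and $(-,+)$ has probability $\lambda$. The two signs then have a common conditional law, which remains to be specified. It will always give each sign probability at least $\varepsilon/2$. Consequently, all four outcomes have probability at least $\lambda$, and
$$D_j:=\mathbb P(y_j\ne x_j\mid x_{\le j},y_{<j})=\frac\lambda{\mathbb P(x_j\mid x_{<j},y_{<j})}\le\varepsilon.$$

The common law is uniform at index 0. At index $j+1$ it is chosen as follows.

- If $x_j\ne y_j$, it is uniform.
- If $x_j=y_j$, it gives $-x_j$ probability $(\varepsilon-D_j/2)/(1-D_j)$, which lies in $[\varepsilon/2,\varepsilon]$.

Call the resulting law $F$. It is invariant under swapping $x$ with $y$ and under negating all signs, and $F\ge\lambda^{k+1}$. Averaging the two cases gives
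$$\mathbb P(x_{j+1}\ne x_j\mid x_{\le j},y_{<j})=\varepsilon.\tag{10}$$
So $x$ is a Markov chain with a uniform start and flip probability $\varepsilon$. Denote its law by $\pi_0$.

By (10), for every $i\ge j+1$ the law of $x_{i+1}$ given $(x_{\le i},y_{\le j})$ does not depend on $y_{\le j}$. Hence, for $j<k$,
$$F(y_{\le j}\mid x)\text{ depends on }x\text{ only through }x_{\le j+1}.\tag{11}$$

**Step 2: two tilts.** Define
$$g(x,y)=\frac{x_k\,\mathbf 1\{x_k=y_k\}}{2(1-D_k)}.$$
This function is symmetric in $x,y$, since both strings have the same conditional law at index $k$. It is odd under negation, and $|g|\le2/3$. Moreover $\mathbb E_F[g\mid x,y_{<k}]=x_k/2$.

For $\theta=\pm1$, let $F_\theta=(1+\theta g)F$. This is a symmetric probability law with marginal
$$\pi_\theta(x)=\pi_0(x)(1+\theta x_k/2).$$
Let $Q_\theta(x,y)=F_\theta(x,y)/\pi_\theta(x)$. Summing over $y_k$ cancels the factor $1+\theta x_k/2$. So $y_{<k}$ has the same law under $Q_\theta(x,\cdot)$ as under $F(\cdot\mid x)$. Together with (11), this gives the following for $j<k$:
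$$\text{if }x_{\le j+1}=x'_{\le j+1},\text{ then }y_{\le j}\text{ has the same law under }Q_+(x,\cdot)\text{ and }Q_-(x',\cdot).\tag{12}$$
We also have
$$\theta\,\mathbb E_{\pi_\theta}x_0=\tfrac12(1-2\varepsilon)^k\ge\tfrac14,\qquad \sum_x\min\{\pi_+(x),\pi_-(x)\}=\tfrac12.\tag{13}$$

**Step 3: the instances.** Let $N^\circ$ be given by (8), with $Q=Q_+$ and $\delta=\sqrt\beta$. Set $p(x,y)=N^\circ(x,y)/(M\pi_+(y))$. This matrix is symmetric because $F_+$ is. Since $F_+\ge\lambda^{k+1}/3$, its entries are at least $\beta\alpha/M$.

Choose integers $n_x$ within one of $M\pi_+(x)$ that sum to $M$. Since $\pi_+(x)\ge\varepsilon^k/4\ge2\beta$, we have $n_x\ge\beta M$ and $|N/N^\circ-1|\le1/(\beta M)$. The SBM is thus admissible and assortative.

Rounding changes the law of the branching process over $t\le t_*$ rounds by at most $2e^{2\alpha t}/(\beta M)$ in total variation. To see this, sum the changes in the Poisson means over all individuals and rounds, and add the change in the root law. With Lemma 2, the view of a uniformly random agent is within $3M^{-2/5}$ of the process with rates $N^\circ$ and root law $\pi_+$.

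In instance $\theta$, cluster $x$ receives $(1+\theta x_0)/2$ from arm 1 and $(1-\theta x_0)/2$ from arm 2. Any other arms pay 0. By (13), the two instances have different optimal arms, and all nonzero gaps are at least $1/4$.

Both instances use the same SBM. For the analysis, rename $x$ as $-x$ in the instance $\theta=-1$. Instance $\theta$ then has root law $\pi_\theta$ and jump kernel $Q_\theta$. In both instances the rewards are now the same function of $x_0$.

**Step 4: coupling.** Give the two branching processes the same genealogy and the same positions of jumps. This is possible because their rates do not depend on type. By (13), the root types can be made equal with probability $1/2$.

On that event, (12) lets us couple the types inductively so that individuals with $j\le k$ jumps on their path agree in coordinates $0,\dots,k-j$. If no path has more than $k$ jumps, all first signs agree, and so do all rewards. For $t\le kL/(8\alpha)$, inequality (9) bounds the probability of a path with more jumps by $\sqrt\beta\le1/8$.

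Assign identifiers to the agents by a uniformly random permutation. Given a view, its identifiers are then a uniformly random injection in both instances. We couple them to be equal, and we do the same for the algorithm's randomness.

Let $t\le\min\{kL/(8\alpha),t_*\}$. A uniformly random agent takes the same action in round $t+1$ in the two instances with probability at least
$$\tfrac12-\tfrac18-6M^{-2/5}\ge\tfrac14.$$
That action has gap at least $1/4$ in one of them. Averaged over $\theta$ and the permutation, the regret is therefore at least
$$\frac1{32}\min\Big\{T,\ \frac{kL}{8\alpha},\ t_*\Big\}.$$
Some choice of $\theta$ and of the permutation attains this average. ∎

**Remark (balanced clusters).** Every $\pi_+(x)$ is a multiple of $1/C_0$, where $C_0=4(4k)^k\le1/\beta$. If $C_0$ divides $M$, split the agents of each string into clusters of size $M/C_0$ and place the non-jump edges inside these clusters. The branching process of strings is unchanged. For such $M$, the lower bound $\min\{L^2/\log L,\log M\}/\alpha$ on the network cost thus holds for equal cluster sizes too. In terms of the number $C_0$ of equal clusters, $k$ has order $\log C_0/\log\log C_0$.
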